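\documentclass{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\id}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\cmp}{\mathbin{;}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\cp}{\mathit{cp}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\To}{\Rightarrow}
\newcommand{\sub}[1]{\langle #1\rangle}

\begin{document}

\title{Deciding graph rules by their shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Graph saturation semi-decides entailment between graph rules.
These are existential rules over binary relations, in which the identity relation and constants may label any edge.
The shape of a rule is what remains of its picture after forgetting labels, directions, multiplicities and loops.
For every set of shapes, we determine whether entailment from rules of those shapes is decidable.
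There are exactly five maximal decidable sets.
Within each of them, a rule that is not entailed has a finite counterexample, so saturation and a search for finite models together form a decision procedure.
For every set of shapes not contained in one of the five, no algorithm separates the inconsistent sets of rules from those with a finite model.
\end{abstract}

\section{Introduction}

Which invariants can be checked for contradictions automatically?
Joosten~\cite{joosten} studies this question for the invariants most used in Ampersand: equations between relations, built with composition, intersection and converse.
He translates these \emph{sentences} into graph rules, and gives a saturation procedure that finds a contradiction whenever there is one.
He also proves that consistency is undecidable, and observes that his proof needs only sentences of a restricted shape.

The designer of a specification language is then left with a choice.
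A language offers certain forms of rule, and its users fill in the relations.
Which forms can be offered together without losing decidability?
An information system stores finitely many items, so there is a second question: for which forms does every consistent specification have a finite model?

We answer both questions for all languages of graph rules that are defined by a set of shapes.
As in~\cite{joosten}, relations are binary, and the identity is a label like any other.
The two questions have the same answer: the shapes must lie within one of five explicit classes (Theorem~\ref{thm:main}).

\subsection{Approach}
Three of the five classes are handled directly, or through the finite model property of guarded negation.
In the other two, a rule may demand a new vertex for \emph{every} pair of vertices, while other rules identify vertices.
Here we cut a given model into finitely many \emph{tiles}.
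We describe how tiles fit together by rules without joins, and take a finite model of those rules.
That model serves as a plan for gluing tiles into a finite graph.

For all remaining sets of shapes we force a grid.
This is easy if the rules can express a composition or test a square.
In two cases no single rule can do either.
There we force the natural numbers one at a time.
Once the numbers below $n$ can be passed along an edge, the rules make the number $n$ unique, and this in turn allows $n$ to be passed along an edge.

\subsection{Related Work}

\paragraph{The Classical Decision Problem.}
Our model for a classification is that of the first-order prefix classes~\cite{bgg}.
Several of our tools come from there.
Goldfarb~\cite{goldfarb} proved $\forall\forall\exists$ with identity undecidable, by forcing unique successors inductively.
Section~\ref{sec:numbers} uses that idea, but has to do without disjunction.
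Vertices that are unique of their type are called kings in~\cite{gkv}.
Random choices of witnesses are used in~\cite{gs}.

\paragraph{Existential Rules and Description Logics.}
Graph rules are existential rules with equality, and saturation is their chase.
Many sufficient conditions for decidability are known~\cite{blms,flor}.
Our class $\cl A$ is essentially Datalog, and $\cl B$ lies within clique-guarded negation~\cite{bcs}.
Class $\cl C$ is close to known ways of adding products of unary relations to rules with tree-like models~\cite{bmp,rkh}.
The triguarded fragment~\cite{krs} also quantifies over arbitrary pairs, but has to restrict the identity.
That composition together with new vertices is undecidable is known from~\cite{joosten,kl}.

\paragraph{Finite Models.}
Decidable classes of rules need not have finite counterexamples; for a recent instance see~\cite{ot}.
We use two positive results: the finite model property of clique-guarded negation~\cite{bcs}, and the theorem of Gogacz and Marcinkowski on sticky rules~\cite{gm}.
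Both are stated where we need them.

\subsection{Contributions and Paper Outline}
The main contribution is the classification.
To our knowledge, the finite model theorems for the classes $\cl D$ and $\cl E$ and the two undecidable cases of Section~\ref{sec:numbers} are new as well.

Section~\ref{sec:background} defines shapes and states the theorem.
Section~\ref{sec:tasks} gives normal forms and treats the first three classes.
Sections~\ref{sec:tiles} and~\ref{sec:finite} treat the other two.
Section~\ref{sec:undecidable} proves undecidability in all remaining cases, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Statement}\label{sec:background}

We use the terminology of~\cite{joosten}.
A \emph{graph} has vertices and directed labeled edges.
Each problem instance has finitely many labels, among them $\id$, $\top$, $\bot$ and possibly some \emph{constants}.
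A graph is \emph{standard} if it is nonempty, the labels $\id$, $\top$ and $\bot$ denote the identity, full and empty relation, and each constant $c$ denotes $\{(c,c)\}$.
An \emph{embedding} is a map on vertices that preserves labeled edges.
It need not be injective.

\begin{definition}[Graph Rule, Model, Entails]
A \emph{graph rule} is a pair $(L,R)$ of finite graphs, with $L$ a subgraph of $R$.
A graph \emph{maintains} it if every embedding of $L$ extends to one of $R$.
A \emph{model} of a set $\cR$ of rules is a standard graph that maintains them all, and $\cR$ is \emph{consistent} if it has a model.
It \emph{entails} a rule $\phi$ if all its models maintain $\phi$.
\end{definition}

We write edges as atoms $r(x,y)$.
We write $P(x)$ for the loop $P(x,x)$, and $x=y$ for $\id(x,y)$.
A rule is written $L\To\exists\bar z.\,H$, where $\bar z$ and $H$ list the vertices and edges of $R$ outside $L$.

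\begin{definition}[Shape]
The \emph{shape} of $(L,R)$ has the vertices of $R$.
Those in $L$ are \emph{old}, and the others are \emph{new}.
Disregard loops and edges labeled $\top$.
Two vertices are joined by a \emph{solid} edge if $L$ has an edge between them.
They are joined by a \emph{dotted} edge if $R$ has an edge between them that is not in $L$.
These edges are undirected, and a pair may have both.
For a set $\cS$ of shapes, an \emph{$\cS$-rule} is a rule whose shape is isomorphic to one in $\cS$.
\end{definition}

\begin{definition}[Piece, Frontier]
A \emph{chord} is a dotted edge between old vertices.
Its \emph{frontier} consists of its two ends.
A \emph{generator} is a connected component of the dotted graph on the new vertices.
Its \emph{frontier} consists of the old vertices with a dotted edge to it.
Chords and generators are called \emph{pieces}.

A \emph{frontier pair} consists of two distinct vertices in the frontier of one piece.
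It is \emph{adjacent} if a solid edge joins them, and \emph{apart} if no solid path does.
It has a \emph{detour} if a simple solid path of length at least two joins them.
\end{definition}

\begin{definition}[The Five Classes]
A shape belongs to
\begin{description}
\item[$\cl A$] if all its generators have an empty frontier;
\item[$\cl B$] if all its frontier pairs are adjacent;
\item[$\cl C$] if no frontier pair has a detour, and each generator has at most one frontier vertex;
\item[$\cl D$] if all frontier pairs are apart, each generator has at most two frontier vertices, and all solid cycles are triangles;
\item[$\cl E$] if it has no solid cycle, and each frontier either is pairwise apart or consists of two adjacent vertices.
\end{description}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\cS$ be any set of shapes.
\begin{enumerate}
\item Suppose $\cS$ is contained in one of $\cl A,\cl B,\cl C,\cl D,\cl E$.
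If a finite set of $\cS$-rules does not entail a graph rule $\phi$, of any shape, then it has a finite model that does not maintain $\phi$.
Entailment and consistency are decidable for finite sets of $\cS$-rules.
\item Otherwise, no computable set contains all inconsistent finite sets of $\cS$-rules and none of those with a finite model.
Entailment and consistency are then undecidable, both over all models and over finite models.
\end{enumerate}
\end{theorem}

Each class contains a shape that lies in none of the others.
For $\cl A$, take the shape of $r\cmp s\sqsubseteq t$.
For $\cl B$, take that of $(r\cmp s)\sqcap t\sqsubseteq u\cmp v$.
For $\cl C$, combine a solid square, a chord with apart ends, and a generator on one vertex.
For $\cl D$, combine a solid triangle with a generator on two apart vertices.
For $\cl E$, take a generator on three apart vertices.
So there are exactly five maximal decidable sets.

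As an example, consider the shapes of these three sentences:
\[
r\sqsubseteq s\cmp t,\qquad \top\sqsubseteq r,\qquad (r\cmp s)\sqcap t\sqsubseteq u\cmp\top .
\]
The first can say that roommates have a room in common.
The second, with loops added, can say that every warden may enter every room.
The third can say that whoever has a roommate in their own room holds a permit.
The first two shapes lie in $\cl E$, the last two in $\cl C$, and the outer two in $\cl B$.
No class contains all three, so a language that offers all three is undecidable.

Note also that $\cl E$ contains the shape of every rule with at most two old vertices.
Such rules have the prefix $\forall\forall\exists^*$ and may use the identity freely.

\section{Tasks and Normal Forms}\label{sec:tasks}

We first remove the special labels other than $\id$.

\begin{definition}[Task, Solution]
A \emph{task} consists of finitely many rules and finitely many finite \emph{forbidden} graphs.
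A \emph{solution} is a graph in which $\id$ is the identity, which maintains the rules, and in which no forbidden graph embeds.
\end{definition}

Suppose $M$ is a model of $\cR$, and $f$ is an embedding of $L$ in $M$ that does not extend to $R$, where $\phi=(L,R)$.
We form a task from $\cR$ as follows.
\begin{itemize}
\item For each vertex $v$ of $L$, put a loop with a fresh label at $v$ in $L$ and $R$, and at $f(v)$ in $M$.
Add a rule, with empty left side, that demands a copy of this marked $L$.
Forbid the marked $R$.
\item Delete all $\top$-edges, forbid $\bot(x,y)$, and add a rule that demands a vertex.
\item For each constant $c$, replace atoms $c(x,y)$ by $c(x),\,x=y$.
Add the rules ${}\To\exists x.\,c(x)$ and $c(x),c(y)\To x=y$.
Forbid two constants on one vertex.
\end{itemize}
The marked $M$ is a solution.
A finite solution gives a finite model of $\cR$ that violates $\phi$: delete the non-loops labeled by constants, rename vertices, and restore $\top$.
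If $\cR$ lies in one of the five classes, so do the rules of the task.
The one exception is $c(x),c(y)\To x=y$ in the case of $\cl B$.

Until the end of Section~\ref{sec:finite} we fix such a task with solution $M$, and look for a finite solution.
Different pieces share no new vertices.
We therefore split each rule into one \emph{chord rule} or \emph{generator rule} for each piece, and one \emph{label rule} for each loop that it adds to an old vertex.
That vertex is the frontier of the label rule.

Clique-guarded negation formulas are built from atoms and equalities by $\wedge$, $\vee$ and $\exists$, and by negations $\gamma\wedge\neg\psi$.
Here $\gamma$ is a conjunction of atoms or equalities, and any two free variables of $\psi$ occur together in one of its conjuncts.
Every satisfiable sentence of this logic has a finite model~\cite{bcs}.
Individual constants may be used: they are removed by fixing their equalities and treating atoms that mention them as atoms of lower arity.

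\begin{lemma}\label{lem:AB}
In the cases $\cl A$ and $\cl B$ there is a finite solution.
\end{lemma}
\begin{proof}
For $\cl A$, choose one witness in $M$ for each generator rule whose left side embeds in $M$.
The subgraph induced on these finitely many vertices is a solution.

For $\cl B$, a rule reads $\neg\exists\bar x\,(L\wedge\neg\exists\bar z\,H)$.
The free variables of $\exists\bar z\,H$ are its frontier, and $L$ guards them.
Uniqueness of the vertex with loop $c$ is expressed with an individual constant.
Hence the task is a clique-guarded negation sentence.\qed
\end{proof}

We may \emph{refine} the task: replace it by one that is solved by $M$, expanded with fresh labels, and whose finite solutions yield finite solutions of the original.

\begin{lemma}\label{lem:normal}
The task can be refined so that it has only the following rules.
\begin{description}
\item[$\cl C$:] Label rules, chord rules on two vertices, and generator rules with at most one old vertex.
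\item[$\cl D$:] Label rules whose solid graph is a vertex, an edge or a triangle; rules $P(x),Q(y)\To x=y$; and generator rules with at most two old vertices.
The generator rules have only loops on the left.
On the right they have no equalities, and each atom there mentions a new vertex.
\item[$\cl E$:] Rules with at most two old vertices, and generator rules with only loops on the left.
\end{description}
\end{lemma}
\begin{proof}
Consider the left side of a rule, without the edges between distinct frontier vertices.
There are no detours, so each component contains at most one frontier vertex.
If a component $K$ contains the frontier vertex $x$, replace it by a fresh loop $P(x)$ and add $K\To P(x)$.
In $M$, put $P$ wherever this rule demands it.
If $K$ contains no frontier vertex and embeds in $M$, delete it.
If it contains none and does not embed in $M$, forbid it and drop the rule.
This settles $\cl C$.

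For $\cl D$, eliminate equalities that involve a new vertex by substitution.
Move the resulting atoms on old vertices into chord and label rules.
Each chord rule can now be written $P(x),Q(y)\To r(x,y)$.
We remove those with $r\neq\id$ as follows.
For each of them add $P(x),Q(x)\To r(x,x)$.
Also add all variants of the label rules and forbidden graphs in which some atoms $r(u,w)$ are replaced by the corresponding $P(u),Q(w)$.
Disconnected left sides are treated as above.
The graph $M$ is still a solution.
Given a solution of the new task, add the edges demanded by the removed rules.
This adds no loops, and the variants account for all new embeddings of left sides and forbidden graphs.
The result solves the previous task.

Finally, for $\cl D$ and $\cl E$, split the left sides of label rules at cut vertices, again using fresh loops.
This leaves single blocks.
A $2$-connected graph on four or more vertices has a cycle of length at least four.
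So the blocks are vertices, edges, and in the case of $\cl D$ triangles.\qed
\end{proof}

From now on the task is refined in this way, and $M$ is expanded accordingly.

\begin{definition}[Type, King, Default Edge]
The \emph{type} of a vertex is the set of labels of its loops.
For a type $\alpha$, let $M_\alpha$ be the set of vertices of $M$ whose type contains $\alpha$.
A vertex $k$ is a \emph{king} if $M_\alpha=\{k\}$ for some $\alpha$.
The finite set of kings is written $Z$.
In the cases $\cl C$ and $\cl E$, we call $r(x,y)$ a \emph{default edge} for vertices of types $\alpha$ and $\beta$ if $r$ holds throughout $M_\alpha\times M_\beta$.
In the case $\cl D$ there are no default edges.
\end{definition}

\begin{lemma}\label{lem:C}
In the case $\cl C$ there is a finite solution.
\end{lemma}
\begin{proof}
Name the kings by individual constants.
The following conditions hold in $M$, and can be written with guarded negation.
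\begin{enumerate}
\item Every vertex has the type of some vertex of $M$.
A vertex with the type of a king is that king.
\item If $x$ and $y$ are equal or joined by an edge, then their default edges are present, and all chord rules hold for them.
\item The generator rules hold.
\item The label rules hold and no forbidden graph embeds, even when their atoms may be matched by default edges.
\end{enumerate}
Take a finite model of these conditions and add all default edges.
By~(2), types do not change, and neither do pairs that were already joined.
It remains to check a chord rule on distinct vertices, of types $\alpha$ and $\beta$, that have only default edges between them.
If its left side holds there, it holds throughout $M_\alpha\times M_\beta$, and so does its right side.
Any edge it demands is thus a default edge.
If an equality held throughout $M_\alpha\times M_\beta$, then $\alpha=\beta$ would be the type of a king, contradicting~(1).\qed
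\end{proof}

\section{Tiles}\label{sec:tiles}

This section and the next treat $\cl D$ and $\cl E$ together.

\begin{definition}[Realisation, Tile]
Let $T$ be a finite graph, whose vertices may include kings.
Its other vertices are \emph{commoners}.
A \emph{realisation} of $T$ is an embedding in $M$ that fixes the kings.
An atom over $Z$ and the vertices of $T$ is \emph{forced} by $T$ if it holds under all realisations.
Equalities count as atoms.
A \emph{tile} is a finite graph that has a realisation, contains the subgraph of $M$ induced on $Z$, and in which $\id$ is the identity.
\end{definition}

We write $T[x,y]$ for the subgraph induced on $\{x,y\}$.
We write $T\sub{x_1,\dots,x_n}$ for the subgraph induced on $Z\cup\{x_1,\dots,x_n\}$, considered up to renaming of the listed commoners.

\begin{definition}[Good, Profile, Sum]
In the case $\cl D$, a tile $T$ is \emph{good} if it satisfies every atom with at most one commoner that $T$ forces.
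In the case $\cl E$, it is \emph{good} if for all vertices $x,y$, possibly equal, it satisfies every atom that $T[x,y]$ forces.
A \emph{profile} is a good tile with one commoner.
The \emph{sum} of a list of profiles is their disjoint union over $Z$, together with the default edges between distinct commoners.
\end{definition}

Both notions are deliberately weaker than satisfying all forced atoms.
In particular, two commoners with the same profile never have to be identified.

\begin{lemma}\label{lem:good}
Induced subgraphs of good tiles that contain $Z$ are good.
Sums of profiles are good.
A good tile contains the default edges between its commoners, and maintains all rules of the task that have no new vertices.
\end{lemma}
\begin{proof}
The first claim holds because realisations restrict to subgraphs.

In a sum, the commoners can be realised independently, since default edges impose no condition.
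This proves the second claim for $\cl D$.
For $\cl E$ we must check distinct commoners $x,y$, say of types $\alpha,\beta$.
The realisations of $T[x,y]$ form $M_\alpha\times M_\beta$.
A forced atom with one commoner is forced by its type, so it lies in its profile.
A forced edge between $x$ and $y$ is a default edge.
If $x=y$ were forced, then $M_\alpha=\{k\}$ for a king $k$.
Then the type of $x$ forces $x=k$, and its profile is not good.

Default edges are forced by types, so good tiles contain them.
If the left side of a rule without new vertices embeds in $T$, then the image forces the right side, because $M$ maintains the rule.
This covers all such rules for $\cl E$, and the label rules for $\cl D$.
Suppose finally that $P(x),Q(y)\To x=y$ applies in $T$.
Then in $M$ a single vertex $k$ is the only one with $P$ and the only one with $Q$.
It is a king, and $T$ forces $x=k$ and $y=k$.\qed
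\end{proof}

\begin{lemma}\label{lem:extend}
Let $\mu$ embed the left side of a generator rule in a good tile $S$, with every commoner of $S$ in its image.
There is a good tile $B$ with $S$ as an induced subgraph, such that $\mu$ extends to the right side in $B$, and every realisation of $S$ extends to $B$.
In the case $\cl D$, no new vertex of the rule is sent to a commoner of $S$.
\end{lemma}
\begin{proof}
For $\cl D$, glue a copy of the right side onto $S$ along $\mu$.
Every realisation of $S$ extends to the result, since $M$ maintains the rule.
Add all forced atoms with at most one commoner, identifying a vertex with a king when this is forced.
Realisations do not change, so the result $B$ is good.
An atom gained on the vertices of $S$ has at most one commoner and is forced by $S$.
So it was already in $S$.

For $\cl E$, define a subgraph $S_0$ of $S$ on the image of $\mu$.
If the rule has at most two old vertices, $S_0$ is the induced subgraph.
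Otherwise $S_0$ keeps only the loops.
Either way $\mu$ embeds the left side in $S_0$.
Moreover $S$ satisfies every atom forced by $S_0$.
In the first case this is goodness.
In the second, such an atom is forced by the types of its at most two commoners, and goodness applies again.

Glue the right side onto $S_0$ along $\mu$, and add the kings.
Then add all forced edges and make all forced identifications, obtaining $F$.
Every realisation of $S_0$ extends to $F$.
Hence $F$ identifies no two vertices of $S$, and its edges between vertices of $S$ belong to $S$.
Let $B=S\cup F$.
Then $S$ is induced in $B$, and its realisations extend to $B$.

Pairs within $S$ satisfy the condition for goodness.
For any other pair we have $B[x,y]=F[x,y]$, because $S_0$ has all loops of the commoners of $S$.
An atom forced by $F[x,y]$ is forced by $F$, so it holds in $F$.\qed
\end{proof}

\section{A Procedure to Find a Finite Solution}\label{sec:finite}

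\subsection{A Plan for Gluing Tiles}
In this subsection relations may have any arity.
An existential rule without equality or constants is \emph{joinless} if no variable occurs twice on its left side.
Joinless rules are sticky, so the following is a case of the theorem of Gogacz and Marcinkowski~\cite{gm}.
\begin{quote}
Take finitely many facts, and finitely many joinless rules with one atom on the right.
If a Boolean conjunctive query is false in their chase, then it is false in one of their finite models.
\end{quote}

A \emph{request} consists of a generator rule, a tile $S$ and an embedding $\mu$ as in Lemma~\ref{lem:extend}.
There are two kinds.
In a \emph{sum request}, $S$ is a sum of zero or more profiles.
In a \emph{pair request}, $S$ is any good tile with two commoners.
Up to isomorphism there are finitely many requests.
For each request $e$ fix a tile $B_e$ as in Lemma~\ref{lem:extend}.
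Call the commoners $\bar x$ of $S$ the \emph{old} vertices of $B_e$, and its other commoners $\bar z$ \emph{new}.

We define a joinless theory $J$.
It has a symbol $P_T$ for each good tile $T$ with a list of one or two commoners.
It has a symbol $\beta_e$ for each request $e$ for which $B_e$ has new vertices.
For these requests, its rules are
\begin{align*}
P_{S\sub{x_1}}(x_1),\dots,P_{S\sub{x_n}}(x_n)&\To\exists\bar z.\,\beta_e(\bar x,\bar z)&&\text{for a sum request,}\\
P_{S\sub{x_1,x_2}}(x_1,x_2)&\To\exists\bar z.\,\beta_e(\bar x,\bar z)&&\text{for a pair request,}\\
\beta_e(\bar x,\bar z)&\To P_{B_e\sub{\bar w}}(\bar w).
\end{align*}
Here $\bar w$ ranges over lists of one or two distinct commoners, at least one of them new.
For $n=0$ the first rule is taken as a fact on fresh elements.

A \emph{bag} in a model of $J$ is a true atom $t$ with some symbol $\beta_e$.
We write $B_t$ for $B_e$, and view $t$ as a map from the commoners of $B_t$ to the model.
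We say that $t$ \emph{depends} on $t'$ if $t(x)=t'(z)$ for some old $x$ and new $z$.
Let $m\geq3$ bound the number of vertices of each forbidden graph.

\begin{lemma}\label{lem:plan}
The theory $J$ has a finite model $K$ with these properties.
\begin{enumerate}
\item For any at most $m$ bags there is a map $\eta$ from their elements to $M$, such that $\eta\circ t$ realises $B_t$ for each of them.
\item If $z$ is new and $w\neq z$, then $t(z)\neq t(w)$.
\item Dependency has no cycles of length one, two or three.
\item Suppose $z$ is new in $B_t$, $z'$ is new in $B_{t'}$, $t(y)=t'(z')$ and $t'(y')=t(z)$.
Then $B_t=B_{t'}$, $y=z'$ and $y'=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to renaming, finitely many conjunctive queries with at most $m$ atoms are false in the chase of $J$.
Take a finite countermodel for each, and let $K$ be their product.
Any $m$ atoms of $K$ then map homomorphically into the chase.

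Interpret $P_T$ and $\beta_e$ in $M$ as the sets of realisations of $T$ and $B_e$.
By Lemma~\ref{lem:extend} this is a model of $J$, so the chase maps into it.
This gives~(1).

In the chase, each bag is created with distinct fresh elements for its new vertices.
This gives~(2) and~(3).
In~(4), the images of $t$ and $t'$ in the chase each contain an element created with the other.
So the images are the same bag, in which each fresh element occurs only once.\qed
\end{proof}

\subsection{Gluing}
The \emph{colour} of a commoner $w$ in a bag $t$ is the pair $(t(w),B_t\sub w)$.
We build a finite graph $N$ from three choices, which are made below.

First we choose which bags of $K$ are \emph{admitted}.
Second, we choose a finite nonempty set $I$.
The vertices of $N$ are the kings and the commoners $(t,i,z)$, where $t$ is admitted, $i\in I$ and $z$ is new in $B_t$.
Such a commoner has \emph{bag} $t$ and \emph{name} $t(z)$, and it has the colour of $z$ in $t$.
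Third, for each admitted $t$, each $i\in I$ and each old $x$ of $B_t$, we choose a set $\att(t,i,x)$ of commoners that have the colour of $x$ in $t$.
We call them \emph{attached} at $x$.
For fixed $t$ and $i$, these sets must be disjoint.

The edges of $N$ are as follows.
\begin{itemize}
\item Kings are joined as in $M$.
The commoner $(t,i,z)$ has the loops, and the edges to and from kings, that $z$ has in $B_t$.
\item The commoner $(t,i,z)$ is \emph{linked} to $(t,i,w)$ for each new $w\neq z$, and to all of $\att(t,i,w)$ for each old $w$.
These pairs get the edges that $z$ and $w$ have in $B_t$.
\item Distinct commoners that are not linked get their default edges.
\end{itemize}
If $v\in\att(t,i,x)$, then $t$ depends on the bag of $v$.
By Lemma~\ref{lem:plan}(3), no vertex is linked to itself, and no pair is linked in two ways.

\begin{lemma}\label{lem:sound}
For all choices, no forbidden graph embeds in $N$.
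A rule without new vertices holds for every embedding of its left side that uses at most two commoners.
\end{lemma}
\begin{proof}
Take at most $m$ vertices of $N$, and apply Lemma~\ref{lem:plan}(1) to the bags of the commoners among them.
Send each commoner to the image of its name under $\eta$, and fix the kings.
This preserves the edges copied from the tiles $B_t$, including the loops.
It therefore preserves default edges too.
So a forbidden graph that embeds in $N$ would embed in $M$.

The subgraph of $N$ induced on $Z$ and at most two commoners is a sum of profiles, or a copy of an induced subgraph of some $B_t$.
Lemma~\ref{lem:good} gives the second claim.\qed
\end{proof}

By the third rule of $J$, the name of a commoner $v$ satisfies $P_{N\sub v}$ in $K$.
Likewise, the names of linked commoners $v,w$ satisfy $P_{N\sub{v,w}}$.

\begin{lemma}\label{lem:E}
In the case $\cl E$ there is a finite solution.
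\end{lemma}
\begin{proof}
Admit all bags.
Let $f\geq1$ bound their numbers of old vertices.
For each $i\in I$ and each $t$ with old vertices, choose an independent, uniformly random map $\pi_{t,i}$ from the commoners of $N$ to the old vertices $x_1,\dots,x_n$ of $B_t$.
Fix $t$ and distinct commoners $v_1,\dots,v_n$.
The probability that no $i$ has $\pi_{t,i}(v_j)=x_j$ for all $j$ is at most $(1-f^{-f})^{|I|}$.
The number of such demands is polynomial in $|I|$.
For large $I$ we can therefore fix maps that meet them all.
Let $\att(t,i,x)$ consist of the commoners in $\pi_{t,i}^{-1}(x)$ that have the colour of $x$.

By Lemma~\ref{lem:sound}, only generator rules remain to be checked.
Let $\mu$ embed the left side of one in $N$, and let $v_1,\dots,v_n$ be the distinct commoners in its image.
If the rule has two old vertices with linked images, take the pair request on $S=N\sub{v_1,v_2}$.
Otherwise take the sum request, with $S$ the sum of the profiles $N\sub{v_j}$.
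In both cases $\mu$ is an embedding in $S$.
Also $S$ is a subgraph of $N$, since linked pairs contain their default edges.

If the tile of the request has no new vertices, we are done.
Otherwise $K$ has a bag $t$ for this request whose old vertices carry the names of $v_1,\dots,v_n$.
For some $i$, every $v_j$ is attached at its own old vertex.
Sending each new $z$ to $(t,i,z)$ embeds $B_t$ in $N$ over $S$.
So $\mu$ extends to the right side.\qed
\end{proof}

\begin{lemma}\label{lem:D}
In the case $\cl D$ there is a finite solution.
\end{lemma}
\begin{proof}
Let $I$ have one element, which we leave out of the notation.
Admit the bags whose old vertices have distinct colours.
By Lemma~\ref{lem:plan}(2), all commoners of an admitted bag then have distinct colours, and so do any two linked vertices of $N$.

Let $v=(t',z)$ have the colour of an old vertex $x$ of an admitted bag $t$.
If $x$ is the only old vertex, attach $v$ at $x$.
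If there is a second old vertex $y$, attach $v$ at $x$ under this condition:
if $t'$ has a commoner $y'$ with the colour of $y$, then $B_{t'}\sub{z,y'}=B_t\sub{x,y}$.
It follows that
\begin{equation}\label{eq:agree}
\text{if $v\in\att(t,x)$ and $w\in\att(t,y)$ are linked, then }N\sub{v,w}=B_t\sub{x,y}.
\end{equation}

\emph{Label rules.}
By Lemma~\ref{lem:sound} we need only consider a triangle that is mapped to three distinct commoners.
There are no default edges, so these are pairwise linked.
By Lemma~\ref{lem:plan}(3), one of them has a bag $t$ on which none of the three bags depends.
That commoner is not attached to the bags of the other two.
So each of the other two has bag $t$ or is attached to $t$.
The three colours differ, so the three commoners correspond to distinct vertices of $B_t$.
By the definition of links and by~\eqref{eq:agree}, they induce the same subgraph in $N$ as those vertices do in $B_t$.
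The rule holds there, because $B_t$ is good.

\emph{Generator rules.}
Let $\mu$ embed the left side of one in $N$.
Suppose first that the commoners in its image have at most one colour.
Take the sum request in which they are all represented by one vertex, or by none if there are none.
If its tile has new vertices, $K$ has a bag for it to which all these commoners are attached.
The extension of $\mu$ in that tile sends new vertices of the rule to kings or to new vertices.
Every atom on the right mentions a new vertex of the rule.
So the same choices extend $\mu$ in $N$.

Suppose next that the image consists of commoners $v,w$ of different colours.
If neither of their bags has a vertex with the colour of the other, take the sum request.
Otherwise, say that $v=(t',z)$ and that $y'$ in $t'$ has the colour of $w$.
Take the pair request on $B_{t'}\sub{z,y'}$, whose symbol holds for the names of $v,w$.
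If the bag of $w$ also has a vertex with the colour of $v$, it gives the same tile, by Lemma~\ref{lem:plan}(4).
In each case, if the tile of the request has new vertices, $K$ has an admitted bag for it to which both $v$ and $w$ are attached.
So $\mu$ extends as before.\qed
\end{proof}

Lemmas~\ref{lem:AB}, \ref{lem:C}, \ref{lem:E} and~\ref{lem:D} give the finite models in Theorem~\ref{thm:main}(1).
Entailment is semi-decided by saturation~\cite{joosten}, or by any complete first-order calculus.
Its failure is now semi-decided by enumerating finite graphs, so entailment is decidable.
Consistency is the case $\phi=(\top\sqsubseteq\bot)$.

\section{A Proof of Undecidability}\label{sec:undecidable}

Throughout this section, $\cS$ is contained in none of the five classes.

\subsection{Available Rules}
We reserve two fresh labels, $\mathit{dummy}$ and $\mathit{all}$.
A rule is \emph{available} if it is entailed by finitely many $\cS$-rules that hold in each of its models, once these two labels are interpreted as the full relation.
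Replacing available rules by such $\cS$-rules preserves inconsistency and finite models.
The replacements below are effective.

We name some kinds of rule.
Each allows arbitrary loops, directions and parallel edges.
An \emph{edge}, \emph{triangle} or \emph{square test} has the indicated solid graph and adds only loops.
An \emph{$n$-star} has $n$ old vertices without solid edges, and one new vertex joined to them.
An \emph{edged $n$-star} has in addition one solid edge.
A \emph{pair rule} has two old vertices and no new ones.

\begin{lemma}\label{lem:available}
All $1$-stars and edge tests are available.
So are all rules in at least one of these five lists:
\begin{enumerate}
\item compositions $r(x,w),s(w,y)\To t(x,y)$, with any directions;
\item $2$-stars and square tests;
\item $3$-stars and triangle tests;
\item $2$-stars, triangle tests and pair rules;
\item $2$-stars, edged $2$-stars, edged $3$-stars and pair rules.
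\end{enumerate}
\end{lemma}
\begin{proof}
We label shapes from $\cS$.
Every dotted edge carries $\mathit{dummy}$, and has no effect unless it gets further labels.
The label $\id$ contracts an edge.
In this way a generator can be contracted to a single vertex.
A dotted path through a piece can be contracted to a chord between any two of its frontier vertices.
Unconstrained vertices have no effect, since models are nonempty.

As $\cS\not\subseteq\cl A$, some generator has a frontier vertex.
Contracting all solid edges gives the $1$-stars.
As $\cS\not\subseteq\cl B$, some frontier pair $x,y$ is not adjacent.

Suppose this pair is not apart.
Label the solid edges at $x$ by $r$, those at $y$ by $s$, and the rest by $\id$.
The left side is then equivalent to $\exists w.\,r(x,w),s(w,y)$.
This gives list~1.
Taking $s=\id$, and any bundle of edges in place of $r$, gives the edge tests.

Suppose instead that the pair is apart.
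Contracting all solid edges gives the rule that $\mathit{all}(x,y)$ holds for all $x,y$.
With this rule present, we can delete any solid edge by labeling it $\mathit{all}$.
If some frontier pair has a detour, we keep only that detour and get list~1.
Assume there is no detour.
As $\cS\not\subseteq\cl C$, some generator has at least two frontier vertices, which gives the $2$-stars.
If some frontier contains an adjacent pair and a third vertex, we get list~5.
Otherwise each frontier is pairwise apart or consists of two adjacent vertices.
As $\cS\not\subseteq\cl E$, there is then a solid cycle, which gives the triangle tests.
As $\cS\not\subseteq\cl D$, there is a longer solid cycle, a generator with at least three frontier vertices, or an adjacent frontier pair.
These give lists~2, 3 and~4 respectively.
In each case some shape has a solid edge, so edge tests are available.\qed
\end{proof}

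Rules that only add loops to a single vertex are edge tests on an edge labeled $\id$.

\subsection{Grids}
\begin{definition}[Grid]
A finite set of rules, with labels $\Cell,h,v$ and a constant $o$ among its labels, is a \emph{grid} if the following hold.
\begin{enumerate}
\item Every model has vertices $g_{i,j}$, for $i,j\in\mathbb N$, that satisfy $g_{0,0}=o$, $\Cell(g_{i,j})$, $h(g_{i,j},g_{i+1,j})$ and $v(g_{i,j},g_{i,j+1})$.
\item For every $s\geq2$ there is a finite model whose \emph{cells}, the vertices with $\Cell$, form $\mathbb Z_s^2$.
In it $o=(0,0)$, and between cells $h$ and $v$ are the translations by $(1,0)$ and $(0,1)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:grid}
If there is a grid of available rules, Theorem~\ref{thm:main}(2) holds for $\cS$.
\end{lemma}
\begin{proof}
Consider deterministic two-counter machines started with both counters zero.
They simulate Turing machines~\cite{minsky}, so no computable set separates those that halt and accept from those that halt and reject.
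Given a machine, we add edge tests to the grid, with every variable required to be a cell.

We use a loop for each state, and loops $X_1,X_2,Y_1,Y_2$.
Here $X_k$ says that counter $k$ is zero, and $Y_k$ says that it is positive.
The vertex $o$ gets the initial state, $X_1$ and $X_2$.
The loops $X_1,Y_1$ spread in both directions along $v$, and $X_2,Y_2$ spread likewise along $h$.
An increment of the first counter in state $Q$ becomes
\[ Q(x),h(x,y)\To Q'(y),Y_1(y). \]
A zero test with decrement becomes
\[ Q(x),X_1(x)\To Q'(x),\qquad Q(y),Y_1(y),h(x,y)\To Q''(x). \]
The second counter is treated in the same way along $v$.
The accepting state implies $\bot$.

In any model, a configuration $(Q,i,j)$ of the run yields $Q(g_{i,j})$, by induction along the run.
The loops $Y_k$ are present when needed, because each positive counter value was first reached by an increment.
So if the machine accepts, the rules are inconsistent.

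If it rejects, take a torus with $s\geq2$ larger than all counter values.
Put $X_k$ where coordinate $k$ is zero, $Y_k$ on all other cells, and the states where the run visits them.
This is a finite model.\qed
\end{proof}

\begin{lemma}\label{lem:easy}
Each of the lists 1, 2 and 3 gives a grid of available rules.
\end{lemma}
\begin{proof}
Start with $o(x)\To\Cell(x)$, and $\Cell(x)\To\exists y.\,r(x,y),\Cell(y)$ for $r\in\{h,v\}$.
For list~1 add
\[ v(w,y),h(w,x)\To d(y,x),\qquad d(y,x),v(x,z)\To h(y,z). \]
In a model, choose an $h$-path of cells from $o$, and a $v$-path of cells from each of its vertices.
The two rules supply the remaining $h$-edges.
The torus is a model, with $d$ the translation by $(1,-1)$.

For list~2 add instead
\begin{align*}
\Cell(x),\Cell(y)&\To\exists z.\,v(x,z),h(y,z),\\
h(w,x),v(w,y),v(x,z),h(y,z)&\To\Cell(z).
\end{align*}
For list~3 add instead
\begin{align*}
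\Cell(w),\Cell(x),\Cell(y)&\To\exists z.\,d(w,z),v(x,z),h(y,z),\\
d(w,z),h(w,x),v(x,z)&\To T(z),\\
T(z),d(w,z),v(w,y),h(y,z)&\To\Cell(z).
\end{align*}
In both cases, cells with $h(w,x)$ and $v(w,y)$ can be completed to a square of cells.
This gives the $g_{i,j}$ by induction from the two axes.

For the finite models take the torus, with $d$ the translation by $(1,1)$.
Consider a pair $(x,y)$, or a triple $(w,x,y)$, that is not of the form $x=w+(1,0)$, $y=w+(0,1)$.
For each of these add a separate vertex $z$, with only the edges that the star demands.
Put $T$ where its rule demands it.
None of the added vertices has to become a cell.\qed
\end{proof}

\subsection{Forcing the Natural Numbers}\label{sec:numbers}
For lists~4 and~5, vertices store numbers by pointing to them.
There are six \emph{registers} $p,q,p',q',p^*,q^*$, which are labels.
Below, $a$ and $b$ range over all registers, and $d$ ranges over $\{p,q\}$.
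The constant $e$ is the number zero, and the successor of a number $k$ is a cell with $p$ and $q$ pointing to $k$.
The loop $O_a$ says that register $a$ is zero.
An edge $\cp_{ab}(x,z)$ asks for register $a$ of $x$ to be copied to register $b$ of $z$.
Copying is a composition, so we cannot demand it directly.

Let $\Gamma$ consist of the following rules.
{\small
\begin{align}
&e(k)\To\Num(k),\qquad o(x)\To\Cell(x),O_p(x),O_q(x)\label{r:start}\\
&\Num(k)\To\exists y.\,\Num(y),\Cell(y),p(y,k),q(y,k)\label{r:num}\\
&d(x,k)\To\exists y.\,d'(x,y),\Cell(y),p(y,k),q(y,k)\label{r:inc}\\
&a(x,k),e(k)\To O_a(x),\qquad O_a(x),e(k)\To a(x,k)\label{r:zero}\\
&O_a(x),\cp_{ab}(x,z)\To O_b(z)\label{r:zerocopy}\\
&\Cell(x),\Cell(y)\To\exists z.\,l(z,x),\cp_{pp}(x,z),\cp_{qq}(x,z),\notag\\
&\hspace{10.5em}l(z,y),\cp_{pp^*}(y,z),\cp_{qq^*}(y,z)\label{r:compare}\\
&d(z,k),d^*(z,k)\To T_d(z),\qquad T_p(z),T_q(z),l(z,x)\To z=x\label{r:merge}\\
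&\cp_{ab}(x,z)\To\exists u.\,\Cell(u),O_p(u),f_a(u,x),f_b(u,z)\label{r:fanstart}\\
&f_a(u,x)\To\exists w.\,\Cell(w),f_a(w,x),\cp_{p'p}(u,w),\cp_{qq}(u,w),\cp_{qq}(w,u)\label{r:fan}\\
&H(u),p(u,k)\To q(u,k)\label{r:message}\\
&\Cell(u),p(u,k),q(u,k)\To H(u),\qquad H(u),f_a(u,x)\To a(x,u)\label{r:write}\\
&\Cell(x)\To\exists y.\,\Cell(y),h(x,y),\cp_{p'p}(x,y),\cp_{qq}(x,y)\label{r:h}\\
&\Cell(x)\To\exists y.\,\Cell(y),v(x,y),\cp_{pp}(x,y),\cp_{q'q}(x,y)\label{r:v}
\end{align}}%
We complete $\Gamma$ in two ways.
The set $\Gamma_4$ adds the triangle tests
\begin{equation}
f_a(u,x),p'(u,k),a(x,k)\To H(u).\label{r:read}
\end{equation}
The set $\Gamma_5$ adds instead
{\small
\begin{align}
&a(x,k),\Cell(u)\To\exists z.\,m_a(z,x),l(z,u),\cp_{pp}(u,z),\cp_{pp^*}(k,z),T_q(z)\label{r:reada}\\
&m_a(u,x),f_a(u,x)\To H(u).\label{r:readb}
\end{align}}%

\begin{lemma}\label{lem:numbers}
Both $\Gamma_4$ and $\Gamma_5$ are grids.
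\end{lemma}
\begin{proof}
Take a model of either set.
Let $c_0=e$.
By~\eqref{r:start} and~\eqref{r:num}, choose cells $c_{n+1}$ with $p(c_{n+1},c_n)$ and $q(c_{n+1},c_n)$.
We prove by induction on $n$ that $c_n$ \emph{can be copied}:
\[ \cp_{ab}(x,z)\text{ and }a(x,c_n)\text{ imply }b(z,c_n),\text{ for all }a,b,x,z. \]
For $n=0$ this is~\eqref{r:zero} and~\eqref{r:zerocopy}.
Let $n\geq1$, and assume that $c_0,\dots,c_{n-1}$ can be copied.
This has two consequences.
\begin{itemize}
\item[(U)] For $i,j<n$, at most one cell $x$ has $p(x,c_i)$ and $q(x,c_j)$.
Indeed, for two such cells, the vertex $z$ of~\eqref{r:compare} receives $c_i$ in $p$ and $p^*$, and $c_j$ in $q$ and $q^*$.
By~\eqref{r:merge} it equals both cells.
\item[(S)] For $i<n$, the atom $d(x,c_i)$ implies $d'(x,c_{i+1})$.
This follows from~\eqref{r:inc} and~(U).
\end{itemize}

Suppose $\cp_{ab}(x,z)$ and $a(x,c_n)$.
Let $u_0=w_0$ be the cell given by~\eqref{r:fanstart}.
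By~\eqref{r:fan}, continue it to a chain of cells $u_i$ with $f_a(u_i,x)$, and a chain of cells $w_i$ with $f_b(w_i,z)$.
We have $p(u_0,c_0)$ by~\eqref{r:zero}.
Alternating (S) with copying gives $p(u_i,c_i)$, $p'(u_i,c_{i+1})$ and $p(w_i,c_i)$ for all $i<n$.

We claim $H(u_{n-1})$.
In $\Gamma_4$ this is~\eqref{r:read} with $k=c_n$.
In $\Gamma_5$, apply~\eqref{r:reada} to $x$, $c_n$ and $u_{n-1}$.
Its witness receives $c_{n-1}$ in $p$ from $u_{n-1}$, and in $p^*$ from $c_n$.
By~\eqref{r:merge} the witness equals $u_{n-1}$, and then~\eqref{r:readb} applies.

By~\eqref{r:message} we get $q(u_{n-1},c_{n-1})$.
This value is copied along the first chain to $u_0$, and from there along the second chain to $w_{n-1}$.
So $w_{n-1}$ has $c_{n-1}$ in both $p$ and $q$, and equals $c_n$ by~(U).
Now~\eqref{r:write} gives $b(z,c_n)$, which completes the induction.

By~\eqref{r:start}, \eqref{r:zero}, \eqref{r:h} and~\eqref{r:v}, for all $i,j$ there is a cell $g_{i,j}$ with $c_i$ in $p$ and $c_j$ in $q$.
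It is unique by~(U), so these cells have the required $h$- and $v$-edges.

For the finite models, take as vertices all $x=(x_p,x_q,x_{p^*},x_{q^*})\in\mathbb Z_s^4$, and put $x_{d'}=x_d+1$.
Let $T_d$ hold where $x_d=x_{d^*}$.
The cells are the vertices with both $T_p$ and $T_q$, and we write them as pairs $(x_p,x_q)$.
Let $\overline n$ be the cell $(n-1,n-1)$.
Put $e=\overline0$ and $o=(0,0)$.
Let $\Num$ and $H$ hold at all $\overline n$, and let $h$ and $v$ be the two translations on cells.
Define further:
\begin{align*}
a(x,k)&\iff k=\overline{x_a}, & O_a(x)&\iff x_a=0,\\
\cp_{ab}(x,z)&\iff x_a=z_b, & m_a(z,x)&\iff z_{p^*}+1=x_a.
\end{align*}
Let $f_a(u,x)$ hold if $u$ is a cell and $u_q+1=x_a$.
Let $l(z,x)$ hold if $x$ is one of the cells $(z_p,z_q)$ and $(z_{p^*},z_{q^*})$.

The rules with a new vertex have these witnesses:
\begin{center}
\begin{tabular}{l@{\quad}l@{\qquad}l@{\quad}l}
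\eqref{r:num} & $\overline{n+1}$, for $k=\overline n$ & \eqref{r:fan} & $(u_p+1,u_q)$\\
\eqref{r:inc} & $\overline{x_d+1}$ & \eqref{r:h}, \eqref{r:v} & $x+(1,0)$, \ $x+(0,1)$\\
\eqref{r:compare} & $(x_p,x_q,y_p,y_q)$ & \eqref{r:reada} & $(u_p,u_q,x_a-1,u_q)$\\
\eqref{r:fanstart} & $(0,x_a-1)$
\end{tabular}
\end{center}
The equality in~\eqref{r:merge} holds because $l$ relates a cell only to itself.
The left sides of~\eqref{r:read} and~\eqref{r:readb} say that $u$ is a cell with $u_p+1=x_a=u_q+1$, so $H(u)$ holds.
If $H(u)$ and $f_a(u,x)$, then $u=\overline{x_a}$, as~\eqref{r:write} requires.
The other rules hold directly by the definitions.\qed
\end{proof}

\begin{lemma}\label{lem:hard}
Each of the lists 4 and 5 gives a grid of available rules.
\end{lemma}
\begin{proof}
With list~5, every rule of $\Gamma_5$ is available.
With list~4, every rule of $\Gamma_4$ is available, except for the edged $2$-stars~\eqref{r:inc}, \eqref{r:fanstart} and~\eqref{r:fan}.
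Write such a rule as $r(x,y)\To\exists z.\,F_0(z),F_1(z,x),F_2(z,y)$, where each $F_i$ is a set of atoms.
Using fresh labels $V,G,j_1,j_2$, replace it by these available rules, which entail it:
\begin{align*}
r(x,y)&\To V(x),V(y),\\
V(x),V(y)&\To\exists z.\,j_1(z,x),j_2(z,y),\\
j_1(z,x),j_2(z,y),r(x,y)&\To G(z),F_0(z),\\
G(z),j_i(z,x)&\To F_i(z,x)\qquad(i=1,2).
\end{align*}
We adapt the finite models.
Put $V$ on all of $\mathbb Z_s^4$, put $G$ where $F_0$ holds, and put $j_i(z,x)$ where $G(z)$ and $F_i(z,x)$ hold.
For each pair $(x,y)$ from $\mathbb Z_s^4$ without an $r$-edge, add a separate vertex $z$ with only the edges $j_1(z,x)$ and $j_2(z,y)$.
The triangle test does not apply to these vertices, and no other left side matches them.\qed
\end{proof}

By Lemmas~\ref{lem:available}, \ref{lem:easy} and~\ref{lem:hard}, there is always a grid of available rules.
Lemma~\ref{lem:grid} now proves Theorem~\ref{thm:main}(2).

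\section{Conclusion}\label{sec:conclusion}
We have classified all languages of graph rules that are defined by shapes.
Such a language is decidable exactly when its shapes lie within one of five classes, and membership can be read off the pictures of its rules.
In those classes, every failure of entailment is witnessed by a finite graph.
Saturation together with a search for finite models therefore decides every such language that can be decided at all.

The theorem concerns languages, so a particular set of rules outside the five classes may still be harmless.
It also relies on the identity being allowed as a label.
We leave open the classification without the identity, its extension to relations of higher arity, and the complexity of the classes $\cl D$ and $\cl E$.

\end{document}
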